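# A Deterministic Algorithm to Optimize over Up-Monotone Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Kannan, Mount and Tayur that a membership oracle suffices to approximately minimize a linear function over an up-monotone convex set. The proof consists of two binary searches and the perceptron argument, and quotes only the separating hyperplane theorem. The algorithm is deterministic, and the powers of the dimension in the two original bounds drop from 7 and 5 to 3 and 2.

## 1 INTRODUCTION.

This paper concerns minimizing $c\cdot x$, where $c>0$, over a convex subset $K$ of the nonnegative orthant of $\mathcal R^n$ that is up-monotone (i.e., $x\in K$ and $y\ge x$ imply $y\in K$, inequalities between vectors being read coordinatewise). We know one point $x^f\in K$, and otherwise see $K$ only through a membership oracle (i.e., we may name any point and are told correctly whether it lies in $K$). Kannan, Mount and Tayur [5] proved that a randomized algorithm finds a feasible point of nearly least cost in polynomial time. We prove their theorem, with both of its time bounds, by an elementary argument that uses no randomness.

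The question arose in [5] from the component commonality problem. There $x$ lists the stocks of $n$ components, and $K$ consists of the stocks that cover a random demand with a prescribed probability. Testing a given stock is much easier than differentiating that probability, which is why no separating hyperplanes are assumed to be available.

The proof in [5] samples from a log-concave density and rests on an isoperimetric inequality and the theory of rapid mixing. Kalai and Vempala [4] later gave a sampling method for general convex bodies. A second approach constructs separating hyperplanes from membership queries. Yudin and Nemirovskiĭ did this deterministically, in combination with the shallow-cut ellipsoid method (see [3, Section 4.3]). The simplest earlier construction we know is the randomized one of Lee, Sidford and Vempala [7], as simplified by van Apeldoorn, Gilyén, Gribling and de Wolf [1]. It describes the boundary of $K$ by a Lipschitz convex function and takes finite differences at a random point. With a cutting plane method it needs only $n^2$ queries up to logarithmic factors, which is better than our bounds. One could also apply the random smoothing methods of [2, 9] to such a function. Even for up-monotone sets, these finite difference arguments need the auxiliary function, an analysis of its inexact evaluation, an averaging estimate to deal with corners, and control of the failure probability.

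The proof below needs none of these. Its one new ingredient is Lemma 1, which we have not found in the literature. The other ideas are known. Comparisons reveal the sign of a directional derivative of a *smooth* function in Karabag, Neary and Topcu [6], and Zhang and Li [12] recover the direction of its gradient by a binary search in each coordinate. Moving the base point and passing to finer scales is in the spirit of Yudin and Nemirovskiĭ, and of Nesterov's lexicographic derivatives [8]. Our outer loop is Polyak's alternation of objective steps and constraint steps [11], analyzed like the perceptron [10]. The rescaling and the use of stages in section 5.1 follow [5].

## 2 OUTLINE OF THE METHOD AND TIME BOUNDS.

The algorithm walks in short steps. When a point slightly above its position is feasible, it records that point and steps along $-c$. Otherwise it steps along the normal of a hyperplane separating its position from $K$. The only difficulty is to find such a normal. Near a corner of $K$ there are many, and measurements of different coordinates need not describe the same one.

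Up-monotonicity removes this difficulty. *As an infeasible point moves upward, its set of separating normals can only shrink, and the set stays nonempty as long as the point stays infeasible.* We show that an upward move can force all remaining normals to give the same approximate answer to the question "is the $i$th coordinate at least $\theta$?" Later moves cannot spoil this answer, so binary search determines the coordinates one after another.

Write $c^*=\inf\{c\cdot z : z\in K\}$. Logarithms inside $O(\cdot)$ are taken to be at least 1.

**Theorem 1** *A point $q\in K$ with $c\cdot q\le(1+\epsilon)c^*$ can be found deterministically within either of the following numbers of membership queries, with $O(n)$ arithmetic operations per query.*

*(a) If $0<\epsilon\le1$, $c^*>0$ and $\nu=c\cdot x^f/c^*$, the number is*

$$O\left(\frac{n^3\log^2(n/\epsilon)\,\log(2\nu)}{\epsilon^2}\right).$$

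*(b) Suppose we are also given $x^l>0$ lying below every point of $K$, and $x^u$ lying above some optimal point. Then for any $\epsilon>0$ the number is*

$$O\left(n^2\rho^2\log^2(n\rho)\right),\qquad\text{where }\ \rho=\frac{\|x^u-x^l\|_\infty}{\epsilon\min_i x^l_i}.$$

The corresponding bounds of [5], for failure probability $\kappa$, are

$$O\left(\frac{n^7\log^2(n/\epsilon)\,\log\!\big(\log(1/\epsilon)/\kappa\big)\,\log(\nu/\epsilon)}{\epsilon^2}\right)\qquad\text{and}\qquad O\left(n^5\rho^2\log^2(n\rho)\log(1/\kappa)\right).$$

These also count membership queries (see (27) and (37) there). Theorem 1 implies both for every $\kappa$, even if our arithmetic operations are counted too.

Section 3 records two facts about separating normals, and section 4 uses them to compute one approximately. Section 5 analyzes the walk and deduces Theorem 1.

## 3 NORMALS OF AN UP-MONOTONE SET.

Let $\vec 1$ be the vector of all ones and $E^i$ the $i$th unit vector.

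**Definition 1** *The set of "normals" at a point $x\in\mathcal R^n$ is*

$$N(x)=\{w\ge0 \;:\; w\cdot\vec1=1,\ \text{ and }\ w\cdot(z-x)\ge0\ \text{ for all } z\in K\}.$$

**Proposition 1** *If $y\ge x$, then $N(y)\subseteq N(x)$. If $y\notin K$, then $N(y)\ne\emptyset$.*

**Proof** For $w\ge0$ and $y\ge x$ we have $w\cdot(z-x)\ge w\cdot(z-y)$, which gives the first claim. The separating hyperplane theorem says that for $y$ outside a convex set $K\subseteq\mathcal R^n$, closed or not, there is $w\neq0$ with $w\cdot(z-y)\ge0$ for all $z\in K$. Taking $z=x^f+tE^i$ with $t\to\infty$ shows that $w_i\ge0$. Now divide $w$ by $w\cdot\vec 1$. $\square$

This is our only use of convexity.

## 4 FINDING A NORMAL.

Fix an integer $k\ge2$ and let $M=2^k$. To keep each search short, we keep track of roughly how far the current point lies below $K$.

**Definition 2** *For $\delta>0$, a point $x$ is "bracketed at scale $\delta$" if*

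$$x+2\delta\vec1\notin K\qquad\text{and}\qquad x+2M\delta\vec1\in K.$$

By up-monotonicity, a bracketed point is not in $K$.

### 4.1 Comparing two directions.

To compare directions $u$ and $v$, we displace $x$ along each and raise the two resulting points together until one enters $K$. We then move to just below *the other one*.

**Lemma 1** *Let $x$ be bracketed at scale $\delta$, and let $u,v\in[0,1]^n$. With $O(k)$ queries we can find a point $y\ge x$, bracketed at scale $\delta/M$, and name one of the inequalities*

$$w\cdot u\ge w\cdot v-\frac3M,\qquad\qquad w\cdot v\ge w\cdot u-\frac3M$$

*that holds for all $w\in N(y)$.*

**Proof** Put $\delta'=\delta/M$ and, for integers $j$,

$$a_j=x+\delta u+j\delta'\vec1,\qquad b_j=x+\delta v+j\delta'\vec1.$$

For $j=2$ both points are at most $x+2\delta\vec1$, so neither is in $K$. For $j=2M^2$ both are at least $x+2M\delta\vec1$, so both are in $K$. Bisection therefore finds, in $O(k)$ queries, an integer $j\ge2$ such that neither $a_j$ nor $b_j$ is in $K$, but $a_{j+1}$ or $b_{j+1}$ is. Suppose $a_{j+1}\in K$; otherwise exchange the roles of $u$ and $v$.

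Take $y=b_{j-2}$. Then $y\ge x$ and $y+2\delta'\vec1=b_j\notin K$. Also

$$a_{j+1}-y=\delta\left(u-v+\frac3M\vec1\right).\tag{1}$$

The right side is at most $2\delta\vec1=2M\delta'\vec1$. Hence $y+2M\delta'\vec1\in K$, and $y$ is bracketed at scale $\delta'$. Finally, since $a_{j+1}\in K$, every $w\in N(y)$ has nonnegative inner product with (1). This says $w\cdot u-w\cdot v+3/M\ge0$. $\square$

### 4.2 Fixing the coordinates.

**Lemma 2** *Let $x$ be bracketed at scale $\delta$. With $O(nk^2)$ queries we can find a vector $g$ such that, for some $w\in N(x)$,*

$$0\le g\le w\le g+\frac7M\vec1.$$

**Proof** Start with $y=x$. We apply Lemma 1 repeatedly, each time replacing $y$ and its scale by the new ones. The point $y$ only moves up, so by Proposition 1 an inequality that once holds on $N(y)$ continues to hold.

For $i=1,\dots,n$ in turn, start with $[\alpha,\beta]=[0,1]$ and maintain

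$$\alpha-\frac3M\le w_i\le\beta+\frac3M\qquad\text{for all }w\in N(y).\tag{2}$$

To halve the interval, let $\theta=(\alpha+\beta)/2$ and apply Lemma 1 with $u=E^i$ and $v=\theta\vec1$, so that $w\cdot u=w_i$ and $w\cdot v=\theta$. If the lemma names its first inequality, set $\alpha=\theta$. If it names the second, set $\beta=\theta$. In both cases (2) is preserved.

After $k$ halvings $\beta-\alpha=1/M$, and we set $g_i=\max(0,\alpha-3/M)$. From then on $0\le g_i\le w_i\le g_i+7/M$ for all $w\in N(y)$.

After all $nk$ applications of Lemma 1, the point $y$ is still bracketed, hence infeasible. By Proposition 1, $N(y)$ is a nonempty subset of $N(x)$, and any of its members serves as $w$. $\square$

## 5 THE ALGORITHM AND ITS ANALYSIS.

Both parts of Theorem 1 come from the procedure in figure 1, which achieves a prescribed additive error.

> **Input:** $x^f\in K$, $c>0$, a radius $R$, and a step size $\delta$ with $0<\delta\le R$.
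>
> $k\leftarrow\lceil\log_2(7nR/\delta)\rceil$, $\quad M\leftarrow2^k$
>
> $q\leftarrow x^f$ (cheapest point recorded)
>
> $x\leftarrow x^f+2\delta\vec1$ (position of the walk)
>
> **repeat** $\lfloor R^2/\delta^2\rfloor+1$ times
>
> $\qquad$ **if** $x+2\delta\vec1\in K$ (a "down step")
>
> $\qquad\qquad q\leftarrow$ the cheaper of $q$ and $x+2\delta\vec1$
>
> $\qquad\qquad g\leftarrow-c/\|c\|_1$
>
> $\qquad$ **else** (an "up step")
>
> $\qquad\qquad g\leftarrow$ the vector given by Lemma 2 for $x$ and $\delta$
>
> $\qquad x\leftarrow x+\delta g$
>
> **endrepeat**
>
> **return** $q$

Figure 1: **Walk**.

**Theorem 2** *Walk makes $O\big(n(R/\delta)^2\log^2(nR/\delta)\big)$ queries and returns $q\in K$ such that*

$$c\cdot q\le c\cdot z+5\delta\|c\|_1\qquad\text{for every }z\in K\text{ with }\|z-x^f\|_2\le R.$$

**Proof** We may assume $\|c\|_1=1$. Throughout the walk, $x+3\delta\vec1\in K$. Indeed, this holds at the start, an up step lowers no coordinate, and a down step begins with $x+2\delta\vec1\in K$ and lowers each coordinate by at most $\delta$. So $x$ is bracketed at scale $\delta$ whenever Lemma 2 is called, and the query bound follows. Only feasible points are recorded, so $q\in K$.

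Suppose the returned point has $c\cdot q>c\cdot z+5\delta$ for some $z$ as in the statement. Let $p=z+2\delta\vec1$, so that initially $\|p-x\|_2\le R$. We claim that every step which begins with $\|p-x\|_2\le R$ satisfies

$$g\cdot(p-x)\ge\delta.\tag{3}$$

- In a down step, $c\cdot x+2\delta\ge c\cdot q>c\cdot z+5\delta=c\cdot p+3\delta$. Since $g=-c$, this gives (3).

- In an up step, take $w\in N(x)$ as in Lemma 2. Then $w\cdot(p-x)=w\cdot(z-x)+2\delta\ge2\delta$, while $\|g-w\|_2\le7n/M\le\delta/R$. The Cauchy–Schwarz inequality gives (3).

In both cases $\|g\|_2\le\|g\|_1\le1$, so

$$\|p-(x+\delta g)\|_2^2\;\le\;\|p-x\|_2^2-2\delta^2+\delta^2\;=\;\|p-x\|_2^2-\delta^2.$$

Thus $x$ stays within distance $R$ of $p$, and its squared distance from $p$ falls by at least $\delta^2$ at every step. This is impossible, since there are more than $R^2/\delta^2$ steps. $\square$

Walk uses $O(n)$ arithmetic operations per query. It remains to choose $R$ and $\delta$.

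### 5.1 From a Feasible Point Alone.

**Proof of Theorem 1(a)** The substitution $x_i\to c_ix_i$ preserves the hypotheses and all costs, so assume $c=\vec1$. We work in stages. A stage begins with a feasible point $x^f$ of cost $C$ and runs Walk with

$$R=2C,\qquad\delta=\frac{\epsilon C}{20n}.$$

Since $K$ lies in the nonnegative orthant, every $z\in K$ of cost at most $C$ has $\|z-x^f\|_2\le\|z\|_1+\|x^f\|_1\le R$. Theorem 2 therefore gives

$$c\cdot q\le c^*+\frac{\epsilon C}4.\tag{4}$$

- If $c\cdot q\ge C/2$, then (4) and $\epsilon\le1$ imply $C/4\le c^*$. Using (4) again, $c\cdot q\le(1+\epsilon)c^*$, and we return $q$.

- Otherwise the cost has been halved, and we begin a new stage at $q$.

No feasible point costs less than $c^*$, so there are at most $1+\log_2\nu$ stages. Each has $R/\delta=40n/\epsilon$ and so makes $O(n^3\epsilon^{-2}\log^2(n/\epsilon))$ queries. $\square$

### 5.2 With Pointwise Bounds.

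**Proof of Theorem 1(b)** Let $m=\min_ix^l_i$, and let $z$ be an optimal point with $x^l\le z\le x^u$. By up-monotonicity $x^u\in K$. If $\rho\le1$, then $x^u\le x^l+\epsilon m\vec1\le(1+\epsilon)z$, and we return $x^u$. Otherwise run Walk once, with $x^u$ in place of $x^f$ and

$$R=\sqrt n\,\|x^u-x^l\|_\infty,\qquad\delta=\frac{\epsilon m}5.$$

Then $\|z-x^u\|_2\le R$, so by Theorem 2

$$c\cdot q-c^*\le\epsilon m\|c\|_1\le\epsilon\,c\cdot x^l\le\epsilon c^*.$$

Since $R/\delta=5\sqrt n\,\rho$, the number of queries is $O(n^2\rho^2\log^2(n\rho))$. $\square$

**Remark 1** *Every point queried by Walk has the form $x^f-t\delta c/\|c\|_1+\delta d$, where $t\le M^2$ is a nonnegative integer and the coordinates of $d$ are multiples of $M^{-nk}$ of size $O(M^2)$. So $O(nk^2)$ bits describe each coordinate of $d$. This precision is polynomial, but finer than that used in [1, 5, 7]. We rely on the oracle being exact, as the theorem of [5] assumes, and make no claim for the approximate oracles that [1, 7] also allow.*
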